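# t-Schatten-$p$ Norm Surrogates with Short Factor Tensors

Claude

*Autonomous unpublished manuscript*

***Abstract*—For $0<p<1$, the $p$-th power of the t-Schatten-$p$ norm is the minimum of a weighted sum of convex penalties over t-product factorizations. The optimal factors are thin, but they generally occupy all frontal slices. We ask what is lost when the factors must also be short along the third mode. If a tensor occupies $L+1$ consecutive slices, we factor it exactly with $N+1$ slices per factor at a relative excess cost $O\big((\frac LN\log\frac NL)^{1+p}\big)$. The constant does not depend on the dimensions, rank or condition number, and the exponent $1+p$ is optimal. We also determine the sharp effect of zero padding on the t-Schatten-$p$ norm, and the exact order of the worst-case loss for tensors of full length. As an application, we find, up to a logarithm, the kernel size at which weight decay in a deep linear multi-channel convolutional network induces the t-Schatten-$p$ norm to a given accuracy.**

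***Index Terms*—Tensor Schatten-$p$ norm, t-product, matrix polynomial, spectral factorization, representation cost.**

## I. Introduction

Low-rank tensor recovery replaces the rank by a regularizer that is easier to minimize. For the t-product [1], Kong, Xie and Lin [2] introduced the t-Schatten-$p$ norm. Extending the matrix result of Xu *et al.* [3], they proved that if $1/p=\sum_i1/p_i$, then

$$\|\mathcal T\|_{S_p}^p=\min_{\mathcal T=\mathcal X_1*\cdots*\mathcal X_I}\ \sum_{i=1}^I\frac p{p_i}\|\mathcal X_i\|_{S_{p_i}}^{p_i}.\tag{1}$$

The purpose of Eq. (1) is to work with small factors. Their inner dimensions can be reduced to the tubal rank, but their third dimension remains $n_3$. This happens even when $\mathcal T$ has only two nonzero frontal slices, because the optimal factors involve fractional powers of its Fourier slices. We therefore ask: *how many frontal slices do the factors in Eq. (1) need?*

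Later versions of Eq. (1), such as the weighted identity of Wang *et al.* [4], also build the factors one frequency at a time. A related literature studies convolutional networks, where all $p_i=2$ and the number of slices is the kernel size. Gunasekar *et al.* [5] and Wen and Jacot [6] use kernels of full size. Jagadeesan *et al.* [7] allow any kernel size for one convolutional layer followed by a dense layer, and obtain a semidefinite program. Dai *et al.* [8] also study restricted filter widths. We know of no earlier rate of convergence to Eq. (1) in the non-convex range $p<1$.

In function theory, the Riesz factorization theorem and its noncommutative version [9] give optimal factors, but these are infinite series. The weak factorization theorems of Rochberg [10] and Volberg [11] control the degree of two scalar factors at $p=1$ and lose a constant. Pisier [12] obtains factors of degree one for the operator norm, where the number of factors is free.

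For $p<1$, truncating the optimal factors spoils their product, and the error is charged at its $p$-th power. Scalar arguments based on locating zeros do not transfer either, since the singular values may occupy many scales while the singular vectors rotate with the frequency. Heinävaara's reduction to commuting matrices [13] covers only real linear pencils.

The contributions of this paper are as follows.

- We prove a surrogate theorem for short factors with a dimension-free rate and the optimal exponent $1+p$ (Theorems 1 and 2).
- We prove the sharp dimension-free rate $(L/n_3)^{1+p}$ for the t-Schatten-$p$ norm under zero padding (Theorem 3).
- For arbitrary tensors, we determine the worst-case loss up to constants at every factor length (Theorem 4).

## II. Notations and Preliminaries

Fix $I\ge2$ and $p_1,\dots,p_I\in[1,\infty)$ with $1/p=\sum_i1/p_i>1$. Put $\theta_i=p/p_i$ and $\theta=\min_i\theta_i$, so that $\sum_i\theta_i=1$. The positive constants $c,C,C_0$, and those implied by $\lesssim$ and $\asymp$, depend only on $p_1,\dots,p_I$. Tensors are real, $n=n_3$ is their number of frontal slices, and $L,N$ are positive integers.

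Let $m$ be normalized arc length on the unit circle. For a matrix function $X$ put

$$\|X\|_q^q=\int\|X(z)\|_{S_q}^q\,dm,\qquad \|X\|_{q,K}^q=\frac1K\sum_{\omega^K=1}\|X(\omega)\|_{S_q}^q.$$

We also use the rotation-invariant quantity $[X]_q=\sup_{|w|=1}\|X(w\,\cdot)\|_{q,n}$, which dominates both $\|X\|_q$ and $\|X\|_{q,n}$.

A tensor $\mathcal T$ with slices $T_0,\dots,T_{n-1}$ is identified with $T(z)=\sum_kT_kz^k$ modulo $z^n-1$. The t-product becomes polynomial multiplication, and the t-Schatten-$q$ norm of [2] is $\|\mathcal T\|_{S_q}=\|T\|_{q,n}$.

*Definition 1: (Tube degree)* A tensor has tube degree at most $N$ if its nonzero frontal slices lie among $N+1$ cyclically consecutive positions.

*Definition 2: (Short-factor surrogate)* $R_N(\mathcal T)$ is the infimum of $\sum_i\theta_i\|\mathcal X_i\|_{S_{p_i}}^{p_i}$ over factorizations $\mathcal T=\mathcal X_1*\cdots*\mathcal X_I$ in which every factor has tube degree at most $N$. The inner dimensions are free.

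Multiplication by $z$ preserves all the norms, so we may shift any tensor to start at its first slice.

*Property 1:* [14], [15] For matrices,

$$\|A+B\|_{S_p}^p\le\|A\|_{S_p}^p+\|B\|_{S_p}^p,$$

$$\|A_1\cdots A_I\|_{S_p}^p\le\prod_i\|A_i\|_{S_{p_i}}^p\le\sum_i\theta_i\|A_i\|_{S_{p_i}}^{p_i}.$$

The same inequalities hold for the averaged norms. Hence $R_N(\mathcal T)\ge\|\mathcal T\|_{S_p}^p$, with equality for $N\ge n-1$ by Eq. (1).

*Property 2: (Stacking)* Given several factorizations, place the first factors side by side, the middle factors block diagonally, and the last factors on top of one another. This factors the sum of the products. The $S_{p_i}$ norm of the new $i$-th factor is at most the sum of the norms of its blocks.

*Property 3:* For $0<q<2$, scaling gives a constant $c_q>0$ with

$$\|A\|_{S_q}^q=c_q\int_0^\infty\log\det(1+A^*A/s^2)\,s^{q-1}ds.\tag{2}$$

If $A=X(z)$ is holomorphic, the determinant is a sum of squared moduli of holomorphic functions by the Cauchy–Binet formula, so its logarithm is subharmonic. Thus $\|X(z)\|_{S_q}^q$ is subharmonic for every $q>0$, using convexity when $q\ge2$. Applying this to $z^DX(1/z)$ gives

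$$\|X(e^y\,\cdot)\|_q\le e^{Dy}\|X\|_q\qquad(y\ge0)\tag{3}$$

for polynomials of degree at most $D$.

*Property 4: (Spectral factorization)* [16] Let $W$ be a measurable positive definite matrix function on the circle, with $W$ and $W^{-1}$ bounded. Then $W=F^*F$ almost everywhere, where $F$ and $F^{-1}$ are bounded and holomorphic in the disc. The factor is unique up to a constant unitary matrix on the left (Wiener–Masani). If $W$ is a Laurent polynomial, then $F$ is a polynomial invertible on the closed disc (Fejér–Riesz).

## III. Main Result

All proofs are given in the Appendix.

### A. Short-Factor Surrogate Theorem

*Theorem 1:* Let $\mathcal T\in\mathbb R^{n_1\times n_2\times n}$ have tube degree at most $L$, and let $N\ge C_0L$. Then

$$\|\mathcal T\|_{S_p}^p\le R_N(\mathcal T)\le\Big(1+C\Big(\frac LN\log\frac NL\Big)^{1+p}\Big)\|\mathcal T\|_{S_p}^p.\tag{4}$$

If also $N\ge C_0L\log N$, the upper bound with $\log N$ in place of $\log(N/L)$ is achieved with all inner dimensions at most $2\min\{n_1,n_2\}$.

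### B. Tightness

*Theorem 2:* Let $N\ge L$, and let $\mathcal T$ be the $1\times1\times n$ tube $1-z^L$. For all sufficiently large $n$,

$$R_N(\mathcal T)\ge\big(1+c(L/N)^{1+p}\big)\|\mathcal T\|_{S_p}^p.$$

Thus the worst exponent over tensors of all sizes is already attained by a single tube.

*Remark 1:* Unlike in Eq. (1), inner dimensions equal to the tubal rank do not suffice. For $n>IN+1$, a factorization of $1-z$ into scalar tubes of degree at most $N$ has one factor that is a monomial multiple of $1-z$, and the others are monomials. Its cost is at least $\min_i\|1-z\|_{p_i,n}^p$. As $n\to\infty$, this exceeds $\|1-z\|_{p,n}^p$ by a gap independent of $N$.

### C. Zero Padding

Appending zero slices changes the Fourier grid and hence the norm. The change has the same exponent, without a logarithm.

*Theorem 3:* For every matrix polynomial $T$ of degree at most $L$ and every $n\ge4L$,

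$$\big|\,\|T\|_{p,n}^p-\|T\|_p^p\,\big|\le C(L/n)^{1+p}\|T\|_p^p.$$

This order is attained by $T=1-z^L$ whenever $L$ divides $n$.

### D. Tensors of Full Length

A product of $I$ factors of tube degree $N$ occupies at most $IN+1$ slices. A general tensor therefore requires $g:=IN+2-n\ge1$.

*Theorem 4:* If $g\ge1$, then

$$\sup_{\mathcal T\ne0}\frac{R_N(\mathcal T)}{\|\mathcal T\|_{S_p}^p}\asymp\max\{1,n/g\}^{1-p},$$

where the supremum runs over tensors of all sizes with $n$ frontal slices. The all-ones tube attains this order.

In particular, about $(1+\delta)n/I$ slices per factor suffice for every tensor at a loss $O(\delta^{p-1})$, for $0<\delta\le1$. At the shortest possible length the loss has order $n^{1-p}$.

### E. Advantages and Limitations

The factorizations are exact and real, and need no assumption on rank, incoherence or conditioning. However, a logarithmic gap remains between Theorems 1 and 2, and we have not closed it. The theorems concern optimal values, and do not assert that a descent method finds the factors.

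## IV. Construction and Application

### A. Construction

For a matrix polynomial $T$, put $M(y)=\|T(e^y\,\cdot)\|_p^p$. The main new estimate bounds the second difference of $M$.

*Proposition 1:* If $\deg T\le L$ and $0<h\le1/L$, then

$$M(h)+M(-h)-2M(0)\lesssim(Lh)^{1+p}M(0).$$

We use it by making the factors optimal on two circles on either side of the unit circle and interpolating between them, in the manner of complex interpolation [17].

*Proposition 2:* Let $T\neq0$ be an $n_1\times n_2$ polynomial.

(a) There are bounded holomorphic $X_i$ on the disc with $T=X_1\cdots X_I$ and $\|X_i\|_{p_i}^{p_i}\le2\|T\|_p^p$.

(b) Let $T$ have real coefficients, $1/n\le h\le1$, and $\mu>\frac12(M(2h)+M(-2h))$. There are holomorphic $X_i$ on $e^{-2h}<|z|<e^{2h}$, with real Laurent coefficients and inner dimensions $n_2$, such that $T=X_1\cdots X_I$ and

$$[X_i]_{p_i}^{p_i}\le(1+Ce^{-nh})\mu,\qquad[X_i(e^{\pm h}\,\cdot)]_{p_i}^{p_i}\le C\mu.$$

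Part (a) is the classical Riesz factorization. The factors in (b) have exponentially decaying coefficients, so truncating them leaves a very small remainder. We absorb that remainder exactly by the following result.

*Proposition 3:* Every real matrix polynomial $P$ of degree at most $IN$ is a product of $I$ real matrix polynomials $X_i$ of degree at most $N$ with $\|X_i\|_{p_i}^{p_i}\lesssim\|P\|_p^p$.

### B. Linear Convolutional Networks

Let $I\ge3$ and all $p_i=2$. Then $IR_N(\mathcal T)$ is the least squared weight norm of an $I$-layer linear circular convolutional network with kernel size $N+1$ that implements the filter $\mathcal T$. Theorems 1 and 2, with the monotonicity of $R_N$ in $N$, give the following.

*Corollary 1:* Let $N(L,\varepsilon)$ be the least $N$ such that $R_N(\mathcal T)\le(1+\varepsilon)\|\mathcal T\|_{S_{2/I}}^{2/I}$ for all filters of tube degree at most $L$, all signal lengths and all numbers of input and output channels. For $0<\varepsilon\le c$,

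$$L\,\varepsilon^{-I/(I+2)}\lesssim N(L,\varepsilon)\lesssim L\,\varepsilon^{-I/(I+2)}\log(1/\varepsilon).$$

## V. Conclusions

The factors in the t-Schatten-$p$ surrogate can be short along the third mode. For a short target, the excess cost has the optimal exponent $1+p$, uniformly over all dimensions. For an arbitrary target, the worst-case loss is governed by the slack $IN+2-n_3$. Whether the logarithm in Eq. (4) is necessary remains open.

## Appendix

### A. Sampling Lemmas

The following two lemmas are matrix versions of classical Plancherel–Pólya estimates.

*Lemma 1:* Let the exponents of a Laurent polynomial $X$ lie in an interval of length $D$. For $q>0$ and $K\ge\max\{D,1\}$, we have $\|X\|_{q,K}^q\le3e^q\|X\|_q^q$. Also, every coefficient satisfies $\|X_k\|_{S_p}^p\lesssim(D+1)\|X\|_p^p$.

*Proof:* We may assume $X$ is a polynomial of degree at most $D$. Bound $\|X(\omega)\|_{S_q}^q$ by its Poisson integral over $|z|=e^{1/K}$. The average of the $K$ Poisson kernels is at most $(e+1)/(e-1)<3$, and Eq. (3) finishes the first claim. For the second, use $X_k=K^{-1}\sum_\omega X(\omega)\omega^{-k}$ with $K=D+1$, and Property 1. ∎

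For a smooth $\eta$ supported in $[-1,I+1]$, put

$$\varphi_\eta=\sum_k\eta(k/N)z^k,\qquad X^\eta=\sum_k\eta(k/N)X_kz^k.$$

Summation by parts gives $|\varphi_\eta(e^{\mathrm it})|\le C_aN(1+N|t|)^{-a}$ for $|t|\le\pi$ and every $a$. Consequently,

$$\|\varphi_\eta\|_p^p\lesssim N^{p-1},\qquad\|\varphi_\eta\|_1\lesssim1,\qquad\frac1K\sum_{\omega^K=1}|\varphi_\eta(z/\omega)|\lesssim1\quad(K\ge N,\ |z|=1).\tag{5}$$

The constants depend on bounds for finitely many derivatives of $\eta$, which will be uniform in every use. If no exponent of $X$ is congruent modulo $K$ to a different exponent of $\varphi_\eta$, comparing coefficients gives

$$X^\eta(z)=\frac1K\sum_{\omega^K=1}X(\omega)\varphi_\eta(z/\omega).\tag{6}$$

*Lemma 2:* If $X$ is a polynomial of degree at most $IN$, then $\|X^\eta\|_p\lesssim\|X\|_p$.

*Proof:* Take $K=(I+2)N$ in Eq. (6). Property 1 gives $\|X^\eta\|_p^p\le K^{1-p}\|X\|_{p,K}^p\|\varphi_\eta\|_p^p$. Apply Lemma 1 and Eq. (5). ∎

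### B. An Energy Estimate

Let $T=\sum_{k=0}^LT_kz^k$, with $T_k=0$ for $k>L$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values, padded with zeros, of the block Hankel matrix $H=(T_{a+b+1})_{a,b=0}^{L-1}$. Following Peller's argument [18], write

$$H=\frac1{2L}\sum_{\omega^{2L}=1}(\omega^{-a-b-1})_{a,b}\otimes T(\omega).$$

Each scalar matrix here has rank one and norm $L$. Property 1 and Lemma 1 give $\sum_j\sigma_j^p\lesssim L\|T\|_p^p$.

For $s>0$ put $\gamma_j(s)=\sigma_j/(\sigma_j+2s)$. Since $p<1$, the beta integral gives, for all real $\nu\ge1$,

$$\int_0^\infty\sum_j\gamma_j(s)^\nu s^{p-1}ds=\frac{\Gamma(p)\Gamma(\nu-p)}{2^p\,\Gamma(\nu)}\sum_j\sigma_j^p\lesssim L\nu^{-p}\|T\|_p^p.\tag{7}$$

By Property 4, write $1+T^*T/s^2=F^*F$ on the circle, and define

$$\Theta=\begin{bmatrix}1\\T/s\end{bmatrix}F^{-1}=\sum_{l\ge0}\Theta_lz^l,\qquad\det F(z)=\det F(0)\prod_a(1-\lambda_az).$$

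Here $0<|\lambda_a|<1$, and $\Theta$ is holomorphic near the closed disc and isometric on the circle.

*Lemma 3:* Let $a_k(s)=\sum_{l>k}(l-k)\|\Theta_l\|_F^2$. Then

$$a_k(s)\le2\sum_j\gamma_j(s)^{\max\{1,\lfloor k/(2L)\rfloor\}}\quad(k\ge0),\tag{8}$$

$$\sum_a|\lambda_a|^k\le\sum_j\gamma_j(s)^{k/(4L)}\quad(k\ge1).\tag{9}$$

*Proof:* By scaling, assume $s=1$. Identify square-integrable vector functions with their coefficient sequences. Let $H^2$ and $H^2_-$ consist of those supported on nonnegative and negative indices, and let $\Pi_k$ keep the indices $\ge k$. The space $G=\Theta H^2_-$ consists of pairs $(u,Tu)$. It is orthogonal to $\Theta H^2=\{(u,Tu):u\in H^2\}$.

Take $f=(u,v)\in G$ and $k\ge0$. Then $f$ is orthogonal to $(\Pi_ku,T\Pi_ku)$, and

$$\Pi_kf-(\Pi_ku,T\Pi_ku)=\big(0,\ \Pi_kT(u-\Pi_ku)\big).$$

Taking the inner product with $f$ gives

$$\|\Pi_kf\|^2=\big\langle H(u_{k-1},\dots,u_{k-L}),\ (v_k,\dots,v_{k+L-1})\big\rangle.\tag{10}$$

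Thus the whole energy after index $k$ is determined by a window of length $2L$. If $(u_{k-1},\dots,u_{k-L})$ is orthogonal to the first $j-1$ right singular vectors of $H$, then

$$\|\Pi_kf\|^2\le\frac{\sigma_j}2\sum_{l=k-L}^{k+L-1}\|f_l\|^2.\tag{11}$$

By Eq. (10), $\Pi_0f$ vanishes whenever $u_{-1},\dots,u_{-L}$ do. Hence $\mathscr K=\Pi_0G$ is finite-dimensional. Since $z^{-1}G\subset G$, the backward shift restricts to a contraction $A$ on $\mathscr K$. Eq. (11) with $k=L$ shows that, on a subspace of $\mathscr K$ of codimension at most $j-1$,

$$\|A^{2L}f\|^2\le\|\Pi_Lf\|^2\le\frac{\sigma_j}2\big(\|f\|^2-\|A^{2L}f\|^2\big).$$

By the min–max principle, the singular values of $A^{2L}$ satisfy

$$s_j(A^{2L})^2\le\gamma_j.\tag{12}$$

Likewise, Eq. (11) with $k=0$ shows that the contraction $Q:H^2_-\to\mathscr K$, $Qw=\Pi_0\Theta w$, satisfies $s_j(Q)^2\le\min\{1,\sigma_j/2\}\le2\gamma_j$.

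Evaluating on the standard basis of $H^2_-$ gives $a_k=\|A^kQ\|_F^2$. This is always at most $\|Q\|_F^2\le2\sum_j\gamma_j$. If $\nu=\lfloor k/(2L)\rfloor\ge1$, Hölder's inequality gives

$$a_k\le\|(A^{2L})^\nu\|_F^2\le\sum_js_j(A^{2L})^{2\nu}\le\sum_j\gamma_j^\nu.$$

This proves Eq. (8).

Next put $Bx=Q(z^{-1}x)$, and let $Vf$ be the upper block of $f_0$. The upper block of $\Theta$ is

$$F(z)^{-1}=F(0)^{-1}+zV(1-zA)^{-1}B.$$

By the Schur complement formula,

$$\frac{\det(1-zA)}{\det F(z)}=\det\begin{bmatrix}1-zA&B\\-zV&F(0)^{-1}\end{bmatrix},$$

which is a polynomial. So the $\lambda_a$ are among the eigenvalues of $A$, counted with multiplicity. Weyl's inequality [15] states that $\sum_j|\lambda_j(Y)|^r\le\sum_js_j(Y)^r$ for every square matrix $Y$ and $r>0$. Apply it with $Y=A^{2L}$ and $r=k/(2L)$, and use Eq. (12), to obtain Eq. (9). ∎

### C. Proofs of Proposition 1 and Theorem 3

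*Proof of Proposition 1:* Fix $s$ and put

$$\Phi(y)=\int\log\det(1+T^*T/s^2)(e^yz)\,dm.$$

This function is smooth, and it is convex because it is a circular mean of a subharmonic function. Since $\log|\det F|$ is harmonic near the closed disc, for all $y$ below some positive number we have

$$\Phi(y)-\Phi(0)=\int\log\det(\Theta^*\Theta)(e^yz)\,dm\le\sum_l(e^{2ly}-1)\|\Theta_l\|_F^2.$$

Here we used $\log\det Y\le\operatorname{tr}(Y-1)$ and Parseval's identity. Equality holds at $y=0$, so $\Phi'(0)=2\sum_ll\|\Theta_l\|_F^2$. Convexity gives $\Phi(-h)\ge\Phi(0)-h\Phi'(0)$. Therefore

$$\begin{aligned}\Phi(-2h)-2\Phi(-h)+\Phi(0)&\le\Phi(-2h)-\Phi(0)+2h\Phi'(0)\\&\le\sum_l(e^{-4hl}-1+4hl)\|\Theta_l\|_F^2\\&\le16h^2\sum_{k\ge0}e^{-4hk}a_k(s).\end{aligned}$$

The last step uses $e^{-4hl}-1+4hl=16h^2\int_0^l(l-t)e^{-4ht}dt$, whose integrand is decreasing.

By Eqs. (7) and (8), $\int_0^\infty a_k(s)s^{p-1}ds\lesssim L^{1+p}(k+1)^{-p}M(0)$. Integrating in $s$ and using Eq. (2), we get

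$$M(-2h)-2M(-h)+M(0)\lesssim h^2L^{1+p}M(0)\sum_{k\ge0}\frac{e^{-4hk}}{(k+1)^p}\lesssim(Lh)^{1+p}M(0).$$

Apply this to $T(e^hz)$, and note that $M(h)\le eM(0)$ by Eq. (3). ∎

*Proof of Theorem 3:* On the circle, $\log\det(1+T^*T/s^2)=2\log|\det F|$. Since $\prod_{\omega^n=1}(1-\lambda\omega)=1-\lambda^n$, the grid mean of this function minus its integral is $\frac2n\sum_a\log|1-\lambda_a^n|$. By Eq. (9), this has modulus at most

$$\frac2n\sum_{k\ge1}\frac1k\sum_j\gamma_j(s)^{nk/(4L)}.$$

Eqs. (2) and (7) now bound the error by $C\frac Ln\sum_{k\ge1}\frac1k\big(\frac L{nk}\big)^p\|T\|_p^p$, as required.

For sharpness, the Fourier coefficients of $|1-z|^p$ at $k\ne0$ are

$$-\frac{\Gamma(p+1)\sin(\pi p/2)}\pi\,\frac{\Gamma(|k|-p/2)}{\Gamma(|k|+1+p/2)}.$$

They are negative and of order $|k|^{-1-p}$. For $T=1-z^L$, the error is their sum over the nonzero multiples of $n/L$. ∎

### D. Proof of Proposition 2

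*Proof:* Put $W=T^*T+\varepsilon$ with $\varepsilon>0$ small, and $\alpha_i=\theta_{i+1}+\dots+\theta_I$. For (a) we work on the disc. For (b) we put $z=e^\zeta$ and work on the strip $|\operatorname{Re}\zeta|<2h$, where Property 4 holds by conformal equivalence.

For $1\le i<I$, choose bounded holomorphic $F_i$ with bounded inverse and $F_i^*F_i=W^{\alpha_i}$ on the boundary. Put

$$F_I=1,\qquad X_1=TF_1^{-1},\qquad X_i=F_{i-1}F_i^{-1}\quad(i\ge2).$$

The product of the $X_i$ is $T$. On the boundary, $F_i$ is a unitary matrix times $W^{\alpha_i/2}$. So the singular values of $X_i$ are at most those of $W^{\theta_i/2}$, and

$$\|X_i\|_{S_{p_i}}^{p_i}\le\operatorname{tr}W^{p/2}\quad\text{almost everywhere on the boundary.}$$

This proves (a).

In (b), the bounded subharmonic function $\|X_i\|_{S_{p_i}}^{p_i}$ is at most the bounded harmonic extension $U$ of the boundary values of $\operatorname{tr}W^{p/2}$. Let $b_\pm(k)$ be the Fourier coefficients of these values on the two boundary lines. Then $|b_\pm(k)|\le b_\pm(0)$, and $b_+(0)+b_-(0)\le2\mu$ for small $\varepsilon$. On the line $\operatorname{Re}\zeta=y$, the $k$-th Fourier coefficient of $U$ is

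$$\frac{b_+(k)\sinh k(2h+y)+b_-(k)\sinh k(2h-y)}{\sinh4kh},$$

interpreted linearly in $y$ when $k=0$. For $|y|\le h$ its modulus is at most $2\mu e^{-|k|h}$. For $y=k=0$ it is at most $\mu$. A mean over a rotated grid of $n$ points retains only the multiples of $n$, which gives both asserted bounds.

It remains to make the factors periodic and real. Normalize $F_i(0)$ to be positive definite. Uniqueness in Property 4 gives

$$\overline{F_i(\bar\zeta)}=F_i(\zeta),\qquad F_i(\zeta+2\pi\mathrm i)=O_iF_i(\zeta),$$

where the bar is entrywise conjugation and $O_i$ is a constant unitary matrix. Together these imply $\overline{O_i}=O_i^{-1}$. Thus $O_i$ is symmetric and unitary, so $O_i=e^{2\pi\mathrm i\Lambda_i}$ with $\Lambda_i$ real symmetric and $\|\Lambda_i\|\le1/2$.

Replace $F_i$ by $e^{-\zeta\Lambda_i}F_i$. The new function is periodic and has real Laurent coefficients in $z$. The replacement preserves the singular values of every $X_i$ on $\operatorname{Re}\zeta=0$. On $|\operatorname{Re}\zeta|=h$ it increases their norms by at most $e^h\le e$. ∎

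### E. Proof of Proposition 3

We split the exponents into a middle part and two edges, as in [10].

*Proof:* Normalize $\|P\|_p=1$. It suffices to find complex factors. Indeed, write each factor as $A+\mathrm iB$ with real polynomials $A,B$, and replace it by $\left[\begin{smallmatrix}A&-B\\B&A\end{smallmatrix}\right]$. This operation respects products and increases norms by at most a constant. Then keep the first block row of the first factor and the first block column of the last.

If $N$ is bounded by a constant, factor each monomial $P_kz^k$ using the SVD of $P_k$, distribute $z^k$ among the factors, and stack. Lemma 1 gives the bound. Hence assume $N$ is large.

By Lemma 2 and a smooth partition of unity, $P$ is a sum of three polynomials of quasi-norm $O(1)$, with exponents in

$$[0,N/2],\qquad[N/4,(I-\tfrac14)N],\qquad[(I-\tfrac12)N,IN].$$

By stacking, we may treat each separately, again calling it $P$.

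*1) The middle part:* Let $\chi$ be smooth, positive on $(0,1)$ and zero elsewhere. Put $\psi=\varphi_\chi/N$, a polynomial of degree at most $N$. The coefficient of $z^k$ in $\psi^I$ is $\xi_N(k/N)/N$, where

$$\xi_N(t)=N^{1-I}\sum_{k_2,\dots,k_I}\chi\Big(t-\frac{k_2+\dots+k_I}N\Big)\prod_{i=2}^I\chi(k_i/N).$$

Each derivative of $\xi_N$ is bounded uniformly in $N$. Also $\xi_N$ converges uniformly to the $I$-fold convolution of $\chi$, which is positive on $(0,I)$. So for large $N$ there is a smooth $\eta$, supported in $[0,I]$ and with uniformly bounded derivatives, that equals $1/\xi_N$ on $[\frac14,I-\frac14]$. With $K=(I+2)N$, comparing coefficients gives

$$P(z)=\sum_{\omega^K=1}\frac NKP^\eta(\omega)\,\psi(z/\omega)^I.$$

By the SVD, $\frac NKP^\eta(\omega)=A_{\omega,1}\cdots A_{\omega,I}$ with $\|A_{\omega,i}\|_{S_{p_i}}^{p_i}\le\|P^\eta(\omega)\|_{S_p}^p$. Stack the factors $A_{\omega,i}\psi(z/\omega)$ to form $X_i$. Then

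$$\|X_i(z)\|_{S_{p_i}}\le\sum_\omega\|A_{\omega,i}\|_{S_{p_i}}|\psi(z/\omega)|.$$

By Eq. (5), $\sum_\omega|\psi(z/\omega)|\lesssim1$ and $\|\psi\|_1\lesssim1/N$. Jensen's inequality and Lemmas 1 and 2 give $\|X_i\|_{p_i}^{p_i}\lesssim\|P^\eta\|_{p,K}^p\lesssim1$.

*2) The edges:* Suppose $\deg P\le N/2$, and write $P=Y_1\cdots Y_I$ by Proposition 2(a). Let $\eta$ equal $1$ on $[0,\frac12]$ and be supported in $[-1,\frac34]$. The $Y_i^\eta$ are polynomials of degree at most $3N/4$. Their norms are $O(1)$, since $p_i\ge1$ and $\|\varphi_\eta\|_1\lesssim1$.

The difference $P-Y_1^\eta\cdots Y_I^\eta$ has quasi-norm $O(1)$ and exponents in $(N/2,3IN/4]$. Factor it by case 1) and stack. The upper edge reduces to the lower edge by the reversal $P\mapsto z^{IN}P(1/z)$. ∎

### F. Proof of Theorem 1

*Proof:* By Property 1, we need only the upper bound, and may assume $n>N$. Represent $\mathcal T$ by a polynomial $T$ of degree at most $L$, normalized so that $\|T\|_p=1$. Put

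$$x=\frac NL,\qquad D=\Big\lfloor\frac N{2I}\Big\rfloor,\qquad h=\frac{10\log x}{\theta D},\qquad\delta=e^{-hD/2}=x^{-5/\theta}.$$

For $C_0$ large, we have $L\le D$, $hD\ge1$ and $2hL\le1$. Propositions 1 and 2(b) give $T=X_1\cdots X_I$ with

$$[X_i]_{p_i}^{p_i}\le1+C(Lh)^{1+p}+C\delta,\qquad[X_i(e^{\pm h}\,\cdot)]_{p_i}\lesssim1.\tag{13}$$

*1) Truncation:* Put $Z_i=\frac12\big(X_i(e^h\,\cdot)+X_i(e^{-h}\,\cdot)\big)$. The $k$-th coefficient of $X_i$ is that of $Z_i$ multiplied by $\operatorname{sech}(hk)$. Define an even sequence $d_k$ by $d_k=\operatorname{sech}(hk)$ for $k\ge D$, and extend it to $0\le k<D$ along the tangent line at $D$.

Since $\operatorname{sech}$ is convex on $[1,\infty)$, the sequence is convex and decreases to zero for $k\ge0$. It is therefore the coefficient sequence of a nonnegative kernel [19], whose mass is

$$d_0\le2(1+hD)e^{-hD}\lesssim\delta.$$

Subtract the convolution of this kernel with $Z_i$ from $X_i$. The result $\widetilde X_i$ is a real Laurent polynomial with exponents in $[-D,D]$, and $[X_i-\widetilde X_i]_{p_i}\lesssim\delta$.

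*2) Exact correction:* The remainder $E=T-\widetilde X_1\cdots\widetilde X_I$ has exponents in $[-ID,ID]$. Telescoping and Property 1 give $\|E\|_p\lesssim\delta$. Apply Proposition 3 to $z^{ID}E$ with degree $2D$ per factor, and multiply each factor by $z^{-D}$. By Lemma 1 we obtain $E=Y_1\cdots Y_I$, with exponents in $[-D,D]$ and

$$\|Y_i\|_{p_i,n}\lesssim\delta^{\theta_i}\le x^{-5}.$$

Stack the $\widetilde X_i$ with the $Y_i$, and reduce modulo $z^n-1$. The factors have tube degree at most $N$ and product $\mathcal T$. By Eq. (13), their cost is at most $1+C(x^{-1}\log x)^{1+p}$. Theorem 3 gives $\|\mathcal T\|_{S_p}^p\ge1-Cx^{-1-p}$, and Eq. (4) follows.

*3) Small inner dimensions:* After transposing and reversing the exponents if necessary, assume $n_2\le n_1$. Repeat the argument with $h=10\log N/(\theta D)$, so that $\delta=N^{-5/\theta}$. The extra hypothesis ensures $2hL\le1$.

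We now factor $E$ differently. Put $S=(\sum_kE_k^*E_k)^{1/2}$, which has the singular values of the column of blocks $E_k$. Property 1 and Lemma 1 give $\|S\|_{S_p}^p\lesssim N^2\delta^p$. On the circle, $E^*E\preceq(N+1)S^2$ by the Cauchy–Schwarz inequality. Take

$$Y_1=ES^{\theta_1-1},\qquad Y_i=S^{\theta_i}\quad(i\ge2),$$

where the negative power acts on the range of $S$. These factors have product $E$, inner dimensions $n_2$ and exponents in $[-ID,ID]$. Their norms are $O(N^{5/2}\delta^{\theta_i})=O(N^{-2})$. Since $2ID\le N$, stacking proves the claim with inner dimensions $2n_2$. ∎

### G. Proof of Theorem 2

The idea is that near optimality forces all the factors to be small at a zero of the product, which is incompatible with that zero being simple.

*Proof:* Shift the factors to be polynomials $X_i$ of degree at most $N$. If $n>IN+L$, their product equals $z^a(1-z^L)$ as a polynomial, for some $a$. Bernstein's inequality $\|X'\|_q\le N\|X\|_q$ holds for $q\ge1$ and Banach-valued polynomials of degree at most $N$, by the Riesz interpolation formula [19]. It gives

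$$\|X_i\|_{p_i,n}\ge(1-2\pi N/n)\|X_i\|_{p_i}.$$

Also $\|\mathcal T\|_{S_p}^p\to\|1-z\|_p^p$ as $n\to\infty$. With $x=N/L$, it therefore suffices to show that

$$\sum_i\theta_i\|X_i\|_{p_i}^{p_i}-\|1-z\|_p^p\le\delta x^{-1-p},\qquad0<\delta\le1,\tag{14}$$

implies $\delta\gtrsim1$.

For real $\tau$, define the tuple $Z_i(\tau)=x^{\theta_i}\big(X_i(\omega e^{\mathrm i\tau/N})\big)_{\omega^L=1}$. Give such tuples the norm $(L^{-1}\sum_\omega\|\cdot\|_{S_{p_i}}^{p_i})^{1/p_i}$. By Property 1,

$$f(\tau):=\Big|2x\sin\frac\tau{2x}\Big|^p\le\prod_i\|Z_i(\tau)\|^p\le\sum_i\theta_i\|Z_i(\tau)\|^{p_i}.\tag{15}$$

Let $r(\tau)\ge0$ be the last expression minus $f(\tau)$. It has period $2\pi x\ge2\pi$, and by Eq. (14) its integral over a period is at most $2\pi\delta$.

The frequencies of $Z_i$ lie in $[0,1]$. Hence $Z_i$ equals its convolution with a fixed Schwartz function whose Fourier transform is $1$ on that interval. Differentiating this convolution and using $\|Z_i(\tau)\|\lesssim1+|\tau|^p+r(\tau)$, we obtain $\|Z_i'\|\lesssim1$ on $[0,1]$.

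Choose $\tau_0\in[0,\sqrt\delta]$ with $r(\tau_0)\le2\pi\sqrt\delta$. Then $\|Z_i(\tau_0)\|\lesssim\delta^{\theta_i/2}$ for every $i$. At $\rho=\delta^{\theta/2}\in[\sqrt\delta,1]$, the derivative bound gives $\|Z_i(\rho)\|\lesssim\rho$. Eq. (15) yields

$$(\rho/2)^p\le f(\rho)\lesssim\rho^{Ip}.$$

Since $I\ge2$, this forces $\rho\gtrsim1$, and hence $\delta\gtrsim1$. ∎

### H. Proof of Theorem 4

*Proof:* Put $\Delta(z)=1+z+\dots+z^{n-1}$.

*1) Upper bound:* We may assume $N<n$. Let $g'=\min\{g,n\}$, $a=\lceil2/p\rceil$, $\nu=\lceil g'/a\rceil$, and

$$\beta(z)=\Big(\frac1\nu\sum_{k=0}^{\nu-1}z^k\Big)^a.$$

Then $\deg\beta\le g'-1$ and $\beta(1)=1$. For $|t|\le\pi$,

$$|(\Delta\beta)(e^{\mathrm it})|\lesssim|t|^{-1}(1+g'|t|)^{-a},$$

so $\|\Delta\beta\|_p^p\lesssim(g')^{p-1}$. The real polynomial

$$P(z)=\frac1n\sum_{\omega^n=1}T(\omega)\,(\Delta\beta)(z/\omega)$$

has degree at most $IN$ and agrees with $T$ at all $n$-th roots of unity. By Property 1, $\|P\|_p^p\lesssim(n/g')^{1-p}\|\mathcal T\|_{S_p}^p$. Apply Proposition 3 and then Lemma 1.

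*2) Lower bound:* The ratio is always at least $1$, so assume $g\le n/4$. Then $N\le5n/8$. Let $\mathcal T$ be the all-ones tube, for which $\|\mathcal T\|_{S_p}^p=n^{p-1}$. Consider a factorization of cost $J$. Since $\mathcal T$ is shift invariant, we may take the factors to be polynomials $X_i$ of degree at most $N$.

Use Eq. (6) with $K=n$ and with $\eta$ equal to $1$ on $[0,1]$ and supported in $[-\frac12,\frac32]$. This is valid because $3N/2<n$. Eq. (5) and Jensen's inequality give $\|X_i\|_{p_i}\lesssim\|X_i\|_{p_i,n}$. Hence $P=X_1\cdots X_I$ satisfies $\|P\|_p^p\lesssim J$. Since $P\equiv\Delta$ modulo $z^n-1$, we have $P=\Delta\beta$ for a polynomial $\beta$ with $\beta(1)=1$.

Let $\zeta=e^{\mathrm i\tau}/g$, $y=\operatorname{Re}\zeta\neq0$ and $y_+=\max\{y,0\}$. The Poisson bound, applied to $P$ or to its reversal, gives

$$|P(e^\zeta)|^p\lesssim J\,e^{p(n+g)y_+}/|y|.$$

Moreover,

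$$|e^{n\zeta}-1|\ge e^{ny_+}(1-e^{-n|y|})\ge\tfrac12e^{ny_+}|\cos\tau|,\qquad|e^\zeta-1|\le2/g.$$

Therefore $|\beta(e^\zeta)|^p\lesssim Jg^{1-p}|\cos\tau|^{-1-p}$. The function $\log|\beta(e^\zeta)|$ is subharmonic and vanishes at $\zeta=0$, and $\log|\cos\tau|$ is integrable. Averaging logarithms over $\tau$ gives

$$J\gtrsim g^{p-1}=(n/g)^{1-p}\|\mathcal T\|_{S_p}^p.\qquad∎$$

## References

[1] M. E. Kilmer and C. D. Martin, "Factorization strategies for third-order tensors," *Linear Algebra Appl.*, vol. 435, pp. 641–658, 2011.

[2] H. Kong, X. Xie, and Z. Lin, "t-Schatten-$p$ norm for low-rank tensor recovery," *IEEE J. Sel. Topics Signal Process.*, vol. 12, no. 6, 2018.

[3] C. Xu, Z. Lin, and H. Zha, "A unified convex surrogate for the Schatten-$p$ norm," in *Proc. AAAI*, 2017, pp. 926–932.

[4] B. Wang, F. Zhang, W. Wang, and J. Wang, "Robust low-rank tensor completion via factorized weighted tensor Schatten-$p$ norm minimization," arXiv:2609.14307, 2026.

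[5] S. Gunasekar, J. D. Lee, D. Soudry, and N. Srebro, "Implicit bias of gradient descent on linear convolutional networks," in *Proc. NeurIPS*, 2018.

[6] Y. Wen and A. Jacot, "Which frequencies do CNNs need? Emergent bottleneck structure in feature learning," in *Proc. ICML*, 2024.

[7] M. Jagadeesan, I. Razenshteyn, and S. Gunasekar, "Inductive bias of multi-channel linear convolutional networks with bounded weight norm," in *Proc. COLT*, 2022.

[8] Z. Dai, M. Karzand, and N. Srebro, "Representation costs of linear neural networks: Analysis and design," in *Proc. NeurIPS*, 2021.

[9] T. N. Bekjan and Q. Xu, "Riesz and Szegő type factorizations for noncommutative Hardy spaces," arXiv:0705.1947, 2007.

[10] R. Rochberg, "Toeplitz and Hankel operators on the Paley–Wiener space," *Integral Equations Operator Theory*, vol. 10, pp. 187–235, 1987.

[11] A. Volberg, "Factorization of polynomials with estimates of norms," *Oper. Theory Adv. Appl.*, vol. 149, 2004.

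[12] G. Pisier, "On a linearization trick," arXiv:1802.03742, 2018.

[13] O. Heinävaara, "Tracial joint spectral measures," arXiv:2310.03227, 2023.

[14] C. A. McCarthy, "$c_p$," *Israel J. Math.*, vol. 5, pp. 249–271, 1967.

[15] R. Bhatia, *Matrix Analysis*. Springer, 1997.

[16] M. Rosenblum and J. Rovnyak, *Hardy Classes and Operator Theory*. Oxford Univ. Press, 1985.

[17] R. R. Coifman, M. Cwikel, R. Rochberg, Y. Sagher, and G. Weiss, "A theory of complex interpolation for families of Banach spaces," *Adv. Math.*, vol. 43, pp. 203–229, 1982.

[18] V. V. Peller, *Hankel Operators and Their Applications*. Springer, 2003.

[19] A. Zygmund, *Trigonometric Series*, 3rd ed. Cambridge Univ. Press, 2002.
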